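# Reusing Pushforward Maps in Game Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Zhou simulate noisy game dynamics by a deterministic pushforward map, and propose to reuse the computed map for new initial strategies. Since the map depends on the distribution $\lambda$ for which it was computed, we ask how large the error is when it is applied to another distribution $\nu$. We show that reuse is never exact, but that its squared Wasserstein-2 error is at most a constant times $\sigma^2H(\nu|\lambda)$, where $\sigma$ is the noise level and $H$ is the relative entropy. The constant does not depend on $\lambda$. For quadratic games with a normal interaction matrix we find the optimal constant, which is that of Talagrand's Gaussian inequality. For nonlinear games with bounded interactions, potential or not, the constant depends on the number $d$ of players only through a term of order $(\log d)^{1/3}$. It has the optimal order at short times, and is bounded for all times in strongly monotone games.

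## 1 Introduction

In a continuous game with $d$ players, a simple model of learning lets each player follow the gradient of their own payoff, subject to noise of size $\sigma$. The law of the strategy profile then solves a Fokker–Planck equation. Jin and Zhou [1] write this law as the pushforward $T_{t\sharp}\lambda$ of the initial distribution $\lambda$ under the flow $T_t$ of a McKean–Vlasov equation. They approximate $T_t$ by a neural network, in a way that does not require the game to have a potential.

One advantage claimed in [1] is that a computed map can be applied cheaply to new initial strategies. In one experiment, a map trained on uniform samples is applied to Gaussian samples. Without noise this is legitimate, since $T_t$ is then independent of $\lambda$. With noise, the velocity of $T_t$ contains the score of the *old* solution. Hence, even for a perfect network, one must ask:

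> How far is $T_{t\sharp}\nu$ from the true law $\nu_t$ of the dynamics started at $\nu$?

Two estimates are easy. Comparing both laws with the noiseless flow gives a short-time error of order $\sigma\sqrt{t(d+H(\nu|\lambda))}$. This grows with $d$ and does not vanish as $\nu\to\lambda$. Comparing both with $T_{t\sharp}\lambda$ requires a Talagrand inequality for that measure, whose constant may be infinite and does not vanish with $\sigma$. We show that these losses can all be avoided at once.

Let $\mathcal C(t)$ be the smallest constant such that, for all $\lambda$ and $\nu$,
$$W_2^2(T_{t\sharp}\nu,\nu_t)\le \mathcal C(t)\,H(\nu|\lambda).\tag{1}$$
Write $\gamma_\kappa(t)=\int_0^te^{-2\kappa s}ds$. Let $L$ and $M$ bound the first and second derivatives of the marginal payoffs, and let $\kappa$ be their monotonicity constant (Assumption 1). We prove three results.

- Reuse is exact only when $\nu=\lambda$, and $\mathcal C(t)\ge2\sigma^2\gamma_L(t)$ (Theorem 5).
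- For quadratic games with a normal interaction matrix, $\mathcal C(t)=2\sigma^2\gamma_\kappa(t)$. Moreover, $H(\nu|\lambda)$ can be replaced in (1) by the relative entropy lost up to time $t$ (Theorem 6).
- For every game satisfying Assumption 1, with an absolute constant $C$ (Theorem 9),
$$\mathcal C(t)\le C\sigma^2\Big(\frac1t+L+\big(\sigma^2M^2\log(ed)\big)^{1/3}\Big)\Big(\int_0^te^{-\kappa s}ds\Big)^2 .$$

Section 2 reviews related work, and Section 3 collects definitions and tools. Section 4 starts with an explicit non-potential game and then proves the three results. Section 5 applies them to Cournot games, and Section 6 discusses limitations.

## 2 Literature Review

Error estimates for deterministic Fokker–Planck solvers are known in the Wasserstein metric [1, 2, 3] and in relative entropy [4]. They concern the solution for which the solver was run. For diffusion models, Nie et al. [5] observed that the probability flow preserves the relative entropy of a mismatched initial law, whereas the stochastic dynamics decreases it. The first part of Theorem 5 is this observation in our setting.

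Talagrand [6] proved $W_2^2\le 2H$ for the standard Gaussian. Such inequalities also hold for transition kernels of dissipative diffusions [7], and for Gaussian convolutions of compactly supported measures, with constants that depend on the support [8].

The results closest to ours are the stability estimates for the Kim–Milman map, which is the backward probability flow of the Ornstein–Uhlenbeck process. Chewi, Pooladian and Zhang [9] proved stability in relative Fisher information. Chewi, Eichinger and Pooladian [10, Theorem 3.3] improved this to relative entropy. Both assume an upper bound on the log-Hessian along the reference flow, which forces a logarithmic Sobolev inequality for the reference measure. They compare two maps, while we compare the forward map with the diffusion. Our inequality needs no such assumption and allows nonlinear, non-gradient drifts. We have not found (1) in the literature, even for the heat equation.

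The proof of Theorem 6 combines the displacement convexity argument of Otto–Villani [11] and Cordero-Erausquin [12] with the Euclidean case of Hamilton's matrix Harnack inequality [13]. Theorem 9 uses Bismut's integration by parts [14], Ramer's change of variables [15] and Gaussian isoperimetry [16]. Testing $W_2^2$ against functions with bounded Hessian is in the spirit of Rio's inequality, proved in all dimensions by Bołbotowski and Bouchitté [17].

## 3 Preliminaries

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^2$, $\ell^1$ and $\ell^\infty$ norms. We write $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms. The letters $C,c$ denote positive absolute constants. We often use the entropy inequality
$$\mathbb E_{\mathbb Q}Y\le H(\mathbb Q|\mathbb P)+\log\mathbb E_{\mathbb P}e^Y\le H(\mathbb Q|\mathbb P)+\mathbb E_{\mathbb P}(e^Y-1).\tag{2}$$

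### 3.1 Best Response Dynamics and Pushforward Maps

Let $\Pi_i$ be the payoff of player $i$, and put $\mu_i=\partial_i\Pi_i$. The stochastic best response dynamics of [1] is
$$dX_t=\mu(X_t)\,dt+\sigma\,dB_t,\qquad\sigma>0,\tag{3}$$
where $B$ is a standard Brownian motion in $\mathbb R^d$. Unequal positive noise levels reduce to this case by rescaling coordinates. Let $P_t$ be the semigroup of (3).

**Assumption 1.** The drift $\mu$ is smooth, and at every point:

- each row sum and each column sum of $|\partial_j\mu_i|$ is at most $L$;
- the sum of $|\partial_j\partial_k\mu_i|$ over any two indices, with the third fixed, is at most $M$.

We fix $\kappa\in[-L,L]$ such that $(\mu(x)-\mu(y))\cdot(x-y)\le-\kappa|x-y|^2$ for all $x,y$.

This assumption is in force throughout. Every smooth drift with bounded first and second derivatives satisfies it, and $\kappa=-L$ is always allowed. The game is strongly monotone if $\kappa>0$. By synchronous coupling,
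$$W_2(\alpha P_t,\alpha'P_t)\le e^{-\kappa t}W_2(\alpha,\alpha').\tag{4}$$
The matrix $\nabla\mu$ and its transpose have norm at most $L$ on $\ell^1$, $\ell^2$ and $\ell^\infty$. Let $V$ be the matrix obtained by contracting any one index of $\partial_j\partial_k\mu_i$ with a vector $p$. Schur's test, Cauchy–Schwarz and the triangle inequality give, respectively,
$$\|V\|\le M|p|_\infty,\qquad\|V\|_{HS}\le M|p|,\qquad\|V\|_*\le M|p|_1.\tag{5}$$

Let $\lambda$ have finite second moment. For $t>0$, the law $\rho_t=\lambda P_t$ has a smooth positive density.

**Definition 1 (Pushforward map).** The pushforward map of $\lambda$ is a Borel family $T_t$ with $T_0=\mathrm{id}$ and $T_{t\sharp}\lambda=\rho_t$, such that for $\lambda$-a.e. $z$ the path $x(t)=T_t(z)$ is continuous and solves
$$\dot x=v_t(x),\qquad v_t=\mu-\tfrac{\sigma^2}2\nabla\log\rho_t,\qquad t>0.\tag{6}$$

As in [1], we consider any $\lambda$ for which this map exists. It exists in particular when $\lambda=\lambda'P_\eta$ with $\eta>0$. Indeed, $v$ is then smooth up to $t=0$ and integrable by Lemma 2 below, so the solution of the continuity equation is carried by its flow [18, Proposition 8.1.8].

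**Definition 2 (Reuse error).** Let $\nu$ have finite second moment and $K=H(\nu|\lambda)<\infty$. We set
$$\nu_t=\nu P_t,\qquad\tilde\nu_t=T_{t\sharp}\nu,\qquad\mathcal E(t)=W_2(\tilde\nu_t,\nu_t).$$
The constant $\mathcal C(t)$ in (1) refers to all such pairs $(\lambda,\nu)$.

### 3.2 The Score Function

**Lemma 1.** *Let $\xi:[0,t]\to\mathbb R^d$ be deterministic and $C^1$. Let $F$ be a $C^1$ functional of the path such that $F$ and its derivative grow at most linearly. Then*
$$\xi_0\cdot\nabla_x\mathbb E_xF=\mathbb E_x[\partial_\xi F]-\frac1\sigma\mathbb E_x\Big[F\int_0^t(\dot\xi_r-\nabla\mu(X_r)\xi_r)\cdot dB_r\Big].$$

*Proof.* Put $\beta_r=\sigma^{-1}(\varepsilon\dot\xi_r+\mu(X_r)-\mu(X_r+\varepsilon\xi_r))$. This process is adapted and uniformly $O(\varepsilon)$. Girsanov's theorem gives
$$\mathbb E_{x+\varepsilon\xi_0}F=\mathbb E_x\Big[F(X+\varepsilon\xi)\,e^{-\int\beta\cdot dB-\frac12\int|\beta|^2dr}\Big].$$
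Differentiate at $\varepsilon=0$. ∎

**Lemma 2.** *Let $X_0\sim\lambda$, $s>0$ and $\tau=\min(s,1/L)$. There is a random vector $\zeta$, determined by the path up to time $s$, such that*
$$-\nabla\log\rho_s(X_s)=\frac2{\sigma\sqrt\tau}\mathbb E[\zeta\,|X_s],\qquad\mathbb E\big[e^{\sum_{i\in I}\zeta_i^2/4}\,\big|X_0\big]\le2^{|I|/2}\tag{7}$$
*for all $I\subset\{1,\dots,d\}$. Consequently, for every probability measure $\alpha$,*
$$\int|\nabla\log\rho_s|^2d\alpha\le\frac{16\,(d+H(\alpha|\rho_s))}{\sigma^2\tau}.\tag{8}$$

*Proof.* Apply Lemma 1 on $[s-\tau,s]$ to $F=f(X_s)$, with $\xi$ affine and vanishing at time $s-\tau$. This gives the identity in (7) with
$$\zeta=\frac1{2\sqrt\tau}\int_{s-\tau}^s\big(\mathrm{Id}-(r-s+\tau)\nabla\mu(X_r)\big)^{\top}dB_r.$$
The quadratic variation of $p\cdot\zeta$ is at most $|p|^2$, so $\mathbb E[e^{p\cdot\zeta}|X_0]\le e^{|p|^2/2}$. Averaging over $p\sim N(0,\frac12\mathrm{Id})$ in $\mathbb R^I$ gives the bound in (7). Jensen's inequality and (2) then give (8). ∎

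By backward uniqueness in (6) and continuity at $t=0$, the map $T_t$ is injective on a set of full measure. Hence
$$H(\tilde\nu_t|\rho_t)=K\quad\text{for all }t.\tag{9}$$
By (8), (9) and Grönwall's inequality, $\tilde\nu_s$ has locally bounded second moments, and $\|v_s\|_{L^2(\tilde\nu_s)}=O(s^{-1/2})$ on bounded time intervals. Lemma 2 with $\nu$ in place of $\lambda$ gives the same for $\nu_s$ and its velocity $\mu-\frac{\sigma^2}2\nabla\log\nu_s$. Thus $\mathcal E$ is locally absolutely continuous, and $\mathcal E(s)^2=O(s)$ as $s\to0$.

### 3.3 Two Gaussian Estimates

On Wiener space, let $D$ be the Malliavin derivative and $\delta$ its adjoint. We identify the Cameron–Martin space with $L^2$ in time.

**Lemma 3** (after Ramer [15]). *If $k$ is an $L^2$-valued functional of class $\mathbb D^{1,2}$ with $\|Dk\|\le\frac12$, then*
$$\mathbb E\exp\big(\delta(k)-\tfrac12\|k\|_{L^2}^2-\|Dk\|_{HS}^2\big)\le1.$$

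*Proof.* On $\mathbb R^n$ with the standard Gaussian measure, $\delta(k)=x\cdot k-\nabla\cdot k$, and $x\mapsto x-k(x)$ is a bi-Lipschitz bijection. Changing variables gives
$$\mathbb E\exp\big(x\cdot k-\tfrac12|k|^2+\log\det(\mathrm{Id}-\nabla k)\big)=1.$$
If $\|A\|\le\frac12$, then $|\operatorname{tr}A^m|\le2^{2-m}\|A\|_{HS}^2$ for $m\ge2$. Hence $\log\det(\mathrm{Id}-A)\ge-\operatorname{tr}A-\|A\|_{HS}^2$, which proves the claim in finite dimension.

In general, condition $k$ on the first $n$ Gaussian coordinates and project it onto their span. This preserves the bound on $\|Dk\|$, and the resulting functionals converge to $k$ in $\mathbb D^{1,2}$. Apply Fatou's lemma along a subsequence. ∎

The next estimate has no additive constant, however rare the event $\{G>0\}$ is. This will keep our bound linear in $K$ as $K\to0$.

**Lemma 4.** *Let $G,\Lambda\ge0$ be functionals of $(X_0,B)$, whose law is $\mathbb P$. Suppose that $G$ is $1$-Lipschitz under Cameron–Martin shifts of $B$, and that $\mathbb E[e^{\Lambda^2/4}|X_0]\le2$. Then, for every probability measure $\mathbb Q$,*
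$$\mathbb E_{\mathbb Q}[\Lambda G]\le CH(\mathbb Q|\mathbb P)+C\,\mathbb Q(G>0)+\mathbb E_{\mathbb Q}G^2.$$

*Proof.* Put $U=\Lambda\min(\Lambda,G)$, so that $\Lambda G\le U+G^2$. We claim that
$$\mathbb E(e^{U/36}-1)\le C\,\mathbb P(G>0).\tag{10}$$
It suffices to prove this with $X_0$ fixed and $\mathbb P(G>0)>0$. Let $Z$ be standard normal, and define $R\in[-\infty,\infty)$ by $\mathbb P(G>0)=\mathbb P(Z>R)$.

Gaussian isoperimetry [16] states that the Cameron–Martin $r$-enlargement of a set of probability $\mathbb P(Z\le R)$ has probability at least $\mathbb P(Z\le R+r)$. Applied to $\{G=0\}$, it gives, for all real $z$,
$$\mathbb P\big(G>(z-R)_+\big)\le\mathbb P(Z>z).$$
By Markov's inequality,
$$\mathbb P\big(\Lambda>3(1+z_+)\big)\le2e^{-9(1+z_+)^2/4}\le(2\pi)^{-1/2}e^{-(1+z_+)^2/2}\le\mathbb P(Z>z).$$
Thus $\mathbb P(U>u(z))\le2\mathbb P(Z>z)$ for the continuous nondecreasing function
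$$u(z)=3(1+z_+)\min\{3(1+z_+),(z-R)_+\}.$$
Integrating the tails gives $\mathbb E(e^{U/36}-1)\le2\,\mathbb E[e^{u(Z)/36};Z>R]$.

If $R<0$, the last expectation is at most $\mathbb Ee^{(1+Z_+)^2/4}\le C$, while $\mathbb P(Z>R)\ge\frac12$. If $R\ge0$, it is at most
$$e^{-R^2/2}\int_0^\infty e^{(1+R+y)y/12-Ry-y^2/2}dy\le\frac{Ce^{-R^2/2}}{1+R}\le C\,\mathbb P(Z>R).$$
This proves (10).

By (2) and (10), $\mathbb E_{\mathbb Q}U\le36H(\mathbb Q|\mathbb P)+C\,\mathbb P(G>0)$. Finally, (2) with $Y=-1_{\{G>0\}}$ gives $(1-e^{-1})\mathbb P(G>0)\le H(\mathbb Q|\mathbb P)+\mathbb Q(G>0)$. ∎

## 4 Reuse of Pushforward Maps

We first compute the reuse error in an example. We then prove the lower bounds, the sharp upper bound for quadratic games, and the general upper bound.

### 4.1 A Non-potential Two-Player Game

For $\kappa>0$, let
$$\Pi_1=-\tfrac\kappa2x_1^2+x_1x_2,\qquad\Pi_2=-\tfrac\kappa2x_2^2-x_1x_2.$$
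Take $\lambda=N(0,r^2\mathrm{Id})$ and $\nu=N(m,r^2\mathrm{Id})$, so that $K=|m|^2/(2r^2)$.

The noiseless flow is $e^{-\kappa t}O_t$, with $O_t$ a rotation. The pushforward map is $T_t=(r_t/r)O_t$, where $r_t^2=e^{-2\kappa t}r^2+\sigma^2\gamma_\kappa(t)$. The laws $\tilde\nu_t$ and $\nu_t$ are therefore translates of each other, and
$$\mathcal E(t)^2=2(r_t-e^{-\kappa t}r)^2K\longrightarrow\sigma^2K/\kappa\qquad(t\to\infty).$$
The true dynamics forgets $m$, while the reused map never does.

### 4.2 Lower Bounds

**Theorem 5.** *Let $t>0$. Then $\mathcal E(t)=0$ only if $\nu=\lambda$. Moreover, for every $x$ and every unit vector $\mathbf e$,*
$$\mathcal C(t)\ge2\operatorname{Var}_x(\mathbf e\cdot X_t)\ge2\sigma^2\gamma_L(t).$$

*Proof.* Let $h=d\nu/d\lambda$ and $X_0\sim\lambda$. Then $(d\nu_t/d\rho_t)(X_t)=\mathbb E[h(X_0)|X_t]$. The transition density is positive, so the conditional law of $X_0$ given $X_t$ is equivalent to $\lambda$. If $h$ is not constant, the strict Jensen inequality gives $H(\nu_t|\rho_t)<K$. By (9), $\nu_t\ne\tilde\nu_t$.

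Next let $\lambda=P_\eta(x,\cdot)$, $f(y)=\mathbf e\cdot y$ and $\psi=f\circ T_t-P_tf$. The function $\psi$ has mean zero under $\lambda$. For bounded $\phi$ of mean zero, take $\nu=(1+\varepsilon\phi)\lambda$. Then
$$\mathcal E(t)\ge\varepsilon\Big|\int\phi\psi\,d\lambda\Big|,\qquad K=\tfrac{\varepsilon^2}2\|\phi\|_{L^2(\lambda)}^2+o(\varepsilon^2).$$
Optimizing over $\phi$ gives
$$\mathcal C(t)\ge2\|\psi\|^2_{L^2(\lambda)}\ge2\Big(\sqrt{\operatorname{Var}_{\rho_t}f}-\sqrt{\operatorname{Var}_\lambda P_tf}\Big)^2.$$
Since $P_tf$ is Lipschitz, the right side tends to $2\operatorname{Var}_x(\mathbf e\cdot X_t)$ as $\eta\to0$.

Finally, apply Lemma 1 to $F=\mathbf e\cdot X_t$ and $\xi_r=\chi(r)\mathbf e$. Here $\chi(r)=\sinh(Lr)/\sinh(Lt)$, or $r/t$ if $L=0$. Cauchy–Schwarz gives
$$\sigma^2\le\operatorname{Var}_x(F)\int_0^t(\dot\chi+L\chi)^2dr=\operatorname{Var}_x(F)/\gamma_L(t).\qquad∎$$

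### 4.3 The Optimal Constant for Quadratic Games

**Theorem 6.** *Let $\mu(x)=Ax+\mu(0)$ with $AA^\top=A^\top A$, and let $-\kappa$ be the largest eigenvalue of $S=(A+A^\top)/2$. Then*
$$\mathcal E(t)^2\le2\sigma^2\gamma_\kappa(t)\,\big[H(\nu|\lambda)-H(\nu_t|\rho_t)\big],\tag{11}$$
*and $\mathcal C(t)=2\sigma^2\gamma_\kappa(t)$.*

*Proof.* For $0<s\le t$, let $(X,Y)$ be the optimal coupling of $\nu_s$ and $\tilde\nu_s$, and put $Z=X-Y$. Along two continuity equations with locally Lipschitz, square integrable velocities, the derivative of $W_2^2$ is, for a.e. $s$, twice the expected product of $Z$ with the difference of the velocities [19, Theorem 23.9]. Hence
$$\frac d{ds}\mathcal E^2=2\mathbb E[Z\cdot SZ]-\sigma^2\mathbb E[Z\cdot\nabla\log\nu_s(X)]+\sigma^2\mathbb E[Z\cdot\nabla\log\rho_s(Y)].\tag{12}$$
The measure $\nu_s$ has finite Fisher information. Displacement convexity of the entropy [12, 18] therefore gives
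$$-\mathbb E[Z\cdot\nabla\log\nu_s(X)]\le\int\tilde\nu_s\log\tilde\nu_s-\int\nu_s\log\nu_s.\tag{13}$$

By normality, $\rho_s$ is a mixture of Gaussians with covariance $\sigma^2\Gamma_s$, where $\Gamma_s=\int_0^se^{2rS}dr$. So $\log\rho_s$ has at most quadratic growth, and $\log\rho_s(x)+x\cdot\Gamma_s^{-1}x/(2\sigma^2)$ is convex. It follows that
$$\mathbb E[Z\cdot\nabla\log\rho_s(Y)]\le\int\log\rho_s\,d(\nu_s-\tilde\nu_s)+\frac1{2\sigma^2}\mathbb E[Z\cdot\Gamma_s^{-1}Z].\tag{14}$$
The integrals in (13) and (14) add up to $H(\tilde\nu_s|\rho_s)-H(\nu_s|\rho_s)$. By (9) and data processing, this is at most $\Delta:=K-H(\nu_t|\rho_t)$.

An eigenvalue $b$ of $S$ gives the eigenvalue $2b+b/(e^{2bs}-1)$ of $2S+\frac12\Gamma_s^{-1}$. This expression increases with $b$, because the derivative of $x/(e^x-1)$ lies in $(-1,0)$. Thus (12) yields
$$\frac d{ds}\mathcal E^2\le\beta(s)\mathcal E^2+\sigma^2\Delta,\qquad\beta(s)=-2\kappa+\frac1{2\gamma_\kappa(s)}.$$

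Since $\dot\gamma_\kappa=1-2\kappa\gamma_\kappa$, the function $2\sigma^2\Delta\gamma_\kappa$ solves the corresponding equation. So $y=\mathcal E^2-2\sigma^2\Delta\gamma_\kappa$ satisfies $y(t)\le y(\varepsilon)\exp\int_\varepsilon^t\beta$. Here $y(\varepsilon)=O(\varepsilon)$, and the exponential is $O(\varepsilon^{-1/2})$. Letting $\varepsilon\to0$ proves (11).

The largest eigenvalue of $\Gamma_t$ is $\gamma_\kappa(t)$, so Theorem 5 gives the matching lower bound. ∎

**Remark 1.** The theorem covers all quadratic potential games, and non-potential games such as that of Section 4.1. For $\mu=0$ and $\sigma=1$ it gives
$$W_2^2\big(T_{t\sharp}\nu,\ \nu*N(0,t\,\mathrm{Id})\big)\le2t\,H(\nu|\lambda).$$
Letting a Gaussian $\lambda$ shrink to a point recovers Talagrand's inequality.

### 4.4 Error Analysis for General Games

For nonlinear drifts we have no pointwise convexity to give (14). Instead, we bound the weighted divergence
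$$\mathcal D_sw=-\nabla\cdot w-w\cdot\nabla\log\rho_s$$
for vector fields $w$ that have been smoothed by the dynamics. Put $\ell=\sqrt{\log(ed)}\ge1$. Let $J_{r,u}$ solve $\partial_uJ_{r,u}=\nabla\mu(X_u)J_{r,u}$ with $J_{r,r}=\mathrm{Id}$, and write $J_u=J_{0,u}$.

**Proposition 7.** *Suppose $\sigma=1$, $L\le1$ and $M\ell\le1$. Let $0<s<1$, let $a$ be a $C^1$ vector field with $\|\nabla a\|\le1$, and put $w(x)=\mathbb E_x[J_{1-s}^\top a(X_{1-s})]$. Then, for every $\alpha$ with finite second moment and $H(\alpha|\rho_s)<\infty$,*
$$\sqrt{s(1-s)}\int\mathcal D_sw\,d\alpha\le CH(\alpha|\rho_s)+C\int P_{1-s}|a|^2\,d\alpha.\tag{15}$$

*Proof.* Write $u=1-s$ and $q=P_u|a|^2$. On the time interval $[0,1]$, the matrices $J$ and their transposes have norm at most $3$ on $\ell^1$, $\ell^2$ and $\ell^\infty$.

Choose an odd $C^1$ function $\varphi$ with $0\le\varphi'\le1$, $|\varphi|\le2\ell$, and $\varphi(y)=y$ for $|y|\le\ell$. Split $a=a^0+a^1$, where $a_i^0=\varphi(a_i)$. Both parts are $1$-Lipschitz and have norm at most $|a|$. The coordinate $a^1_i$ and its gradient vanish unless $|a_i|>\ell$. Hence
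$$|a^0|_\infty\le2\ell,\qquad|a^1|_1\le|a|^2/\ell,\qquad\operatorname{rank}\nabla a^1\le|a|^2.\tag{16}$$
Let $w=w^0+w^1$ be the corresponding splitting. We prove (15) for each part.

*Step 1: derivatives of $w^j$.* Let $V_r=\sum_i(p_r)_i\nabla^2\mu_i(X_r)$, where $p_r=J_{r,u}^\top a^j(X_u)$. Variation of constants gives
$$(\partial_\xi J_u)^\top a^j(X_u)=\int_0^uJ_r^\top V_r\xi_r\,dr.$$
Differentiating $w^j$ directly, we obtain
$$\nabla w^j=\mathbb E_x\Big[J_u^\top\nabla a^j(X_u)J_u+\int_0^uJ_r^\top V_rJ_r\,dr\Big].$$
By (5), (16) and $M\ell\le1$,
$$|w^0|^2\le9q,\qquad|w^0|_\infty\le6\ell,\qquad\|\nabla w^0\|\le C,\qquad|\nabla\cdot w^1|\le Cq.\tag{17}$$

We can also differentiate by Lemma 1, with $\xi_r=(1-r/u)\mathbf e$. This shift fixes $X_u$, so
$$\nabla w^0=\mathbb E_x\int_0^u\Big(1-\frac ru\Big)J_r^\top V_r\,dr+\mathbb E_x\big[J_u^\top a^0(X_u)\,\Xi^\top\big],$$
where
$$\Xi=\int_0^u\Big(\frac1u\mathrm{Id}+\Big(1-\frac ru\Big)\nabla\mu(X_r)\Big)^{\top}dB_r.$$
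The covariance of $\Xi$ is at most $(4/u)\mathrm{Id}$. Hence $|\mathbb E[F\Xi]|^2\le(4/u)\mathbb EF^2$ for every scalar $F$. Applying this to each row of the second term, and (5) to the first, gives
$$\|\nabla w^0\|_{HS}^2\le Cq/u.\tag{18}$$

*Step 2: the bounded part.* Now let $X_0\sim\lambda$, and take Malliavin derivatives with $X_0$ fixed. Define
$$k_r=\frac1s\big(\mathrm{Id}-r\nabla\mu(X_r)\big)w^0(X_s),\qquad0\le r\le s.$$
The derivative of $X$ in the direction $k$ solves $\dot\xi=\nabla\mu(X)\xi+k$ with $\xi_0=0$. The solution is $\xi_r=(r/s)w^0(X_s)$. Thus $\mathbb E[(\nabla f\cdot w^0)(X_s)]=\mathbb E[f(X_s)\delta(k)]$ for all test functions $f$. In other words,
$$\mathcal D_sw^0(X_s)=\mathbb E[\delta(k)|X_s].\tag{19}$$
This step requires $k\in\mathbb D^{1,2}$, which follows from the next bounds and the boundedness of $w^0$ and $\nabla w^0$. For $h\in L^2$,
$$(D_hk)_r=\frac1s\big(\mathrm{Id}-r\nabla\mu(X_r)\big)\nabla w^0(X_s)D_hX_s-\frac rs\nabla^2\mu(X_r)\big[w^0(X_s),D_hX_r\big].$$
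Each map $h\mapsto D_hX_r$ has norm at most $3\sqrt s$. By (5), (17) and (18),
$$\|Dk\|\le C\|\nabla w^0\|+CM|w^0|_\infty\le C$$
and
$$\|k\|_{L^2}^2+\|Dk\|_{HS}^2\le C\Big(\frac{|w^0|^2}s+\|\nabla w^0\|_{HS}^2+M^2|w^0|^2\Big)\le\frac{Cq}{su},$$
where all functions are evaluated at $X_s$.

Apply Lemma 3 to $c\sqrt{su}\,k$ with $c$ small. Conditioning on $X_s$ and using (19) and Jensen's inequality, we get
$$\int\exp\big(c\sqrt{su}\,\mathcal D_sw^0-Cq\big)\,d\rho_s\le1.$$
By (2), this proves (15) for $w^0$.

*Step 3: the large coordinates.* On paths over $[0,1]$, put $d\mathbb Q=(d\alpha/d\rho_s)(X_s)\,d\mathbb P$. Then
$$H(\mathbb Q|\mathbb P)=H(\alpha|\rho_s),\qquad\mathbb E_{\mathbb Q}|a(X_1)|^2=\int q\,d\alpha.$$
By (7), (17) and the Markov property,
$$\int\mathcal D_sw^1\,d\alpha\le C\int q\,d\alpha+\frac2{\sqrt s}\mathbb E_{\mathbb Q}\big[J_{s,1}^\top a^1(X_1)\cdot\zeta\big].\tag{20}$$

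Let $\Lambda$ be the Euclidean distance from $\zeta$ to the cube $[-2\ell,2\ell]^d$, and let $G=|a^1(X_1)|/3$. Splitting $\zeta$ into its projection on the cube and the remainder, and using (16), we find
$$J_{s,1}^\top a^1(X_1)\cdot\zeta\le6|a(X_1)|^2+9\Lambda G.\tag{21}$$
The functional $G$ is $1$-Lipschitz under Cameron–Martin shifts. For $\Lambda$, note that
$$e^{\Lambda^2/4}=\prod_ie^{(|\zeta_i|-2\ell)_+^2/4}\le\prod_i\big(1+e^{-\ell^2}e^{\zeta_i^2/4}\big).$$
Expanding the product and using (7) gives
$$\mathbb E[e^{\Lambda^2/4}|X_0]\le\big(1+\sqrt2/(ed)\big)^d\le2.$$
So Lemma 4 applies. Both $G^2$ and $1_{\{G>0\}}$ are at most $|a(X_1)|^2$, and therefore
$$\mathbb E_{\mathbb Q}[\Lambda G]\le CH(\alpha|\rho_s)+C\int q\,d\alpha.$$
With (20) and (21), this proves (15) for $w^1$. ∎

Proposition 7 concerns Lipschitz fields only. The next lemma shows that these suffice to measure $W_2$.

**Lemma 8.** *For any $\alpha,\alpha'$ with finite second moments, there is a function $g$ with $2$-Lipschitz gradient such that*
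$$\int g\,d(\alpha'-\alpha)\ge\tfrac12W_2^2(\alpha,\alpha'),\qquad\|\nabla g\|_{L^2(\alpha)}\le2W_2(\alpha,\alpha').$$

*Proof.* Let $(X,Y)$ be an optimal coupling, so that $Y\in\partial\phi(X)$ for a lower semicontinuous convex $\phi$. The Moreau envelope $\bar\phi(p)=\min_x\{\phi(x)+|p-x|^2/2\}$ is $C^{1,1}$. It satisfies $0\le\nabla^2\bar\phi\le\mathrm{Id}$ and $\nabla\bar\phi(X+Y)=Y$.

Put $g(x)=\bar\phi(2x)-|x|^2$. Then $\|\nabla^2g\|\le2$, and $\nabla g=Y-X$ at the midpoint $(X+Y)/2$. Taylor expansion at the midpoint gives $g(Y)-g(X)\ge\frac12|Y-X|^2$ and $|\nabla g(X)|\le2|Y-X|$. ∎

**Theorem 9.** *Put $\omega=L+(\sigma^2M^2\log(ed))^{1/3}$. For all $\lambda$, $\nu$ and $t>0$,*
$$W_2^2(T_{t\sharp}\nu,\nu_t)\le C\sigma^2\Big(\frac1t+\omega\Big)\Big(\int_0^te^{-\kappa s}ds\Big)^2H(\nu|\lambda).\tag{22}$$
*In particular, $c\sigma^2t\le\mathcal C(t)\le C\sigma^2t$ when $\omega t\le1$. If $\kappa>0$, then $\sup_t\mathcal C(t)\le C\sigma^2\omega/\kappa^2$.*

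*Proof.* *Step 1: unit time.* Assume first that $\sigma=1$, $L\le1$ and $M\ell\le1$. Let $g$ be smooth with $\|\nabla^2g\|\le2$, and put $g_s=P_{1-s}g$. By (6) and the backward Kolmogorov equation,
$$\frac d{ds}g_s(T_sz)=\tfrac12(\mathcal D_s\nabla g_s)(T_sz).$$
The Hessian of $g_s$ is bounded, so by (8) we may integrate this identity against $ds\,d\nu(z)$.

For $0<\eta\le\frac12$, apply Proposition 7 with $a=\eta\nabla g$ and $\alpha=\tilde\nu_s$. Then $w=\eta\nabla g_s$. Using (9) and $\int_0^1(s(1-s))^{-1/2}ds=\pi$, we obtain
$$\int g\,d(\tilde\nu_1-\nu_1)\le\frac{CK}\eta+C\eta\sup_{s\le1}\|\nabla g\|^2_{L^2(\tilde\nu_sP_{1-s})}.$$
By mollification, this also holds for the function $g$ given by Lemma 8 for $(\nu_1,\tilde\nu_1)$. Since $\nabla g$ is $2$-Lipschitz and $\nu_1=\nu_sP_{1-s}$, (4) gives
$$\|\nabla g\|_{L^2(\tilde\nu_sP_{1-s})}\le\|\nabla g\|_{L^2(\nu_1)}+2W_2(\tilde\nu_sP_{1-s},\nu_1)\le2\mathcal E(1)+6\mathcal E(s).$$
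Hence $\mathcal E(1)^2\le CK/\eta+C\eta\sup_{s\le1}\mathcal E(s)^2$.

*Step 2: short times.* Return to general parameters, and let $\omega\tau\le1$. Measuring time in units of $\tau$ and length in units of $\sigma\sqrt\tau$ replaces $(\sigma,L,M)$ by $(1,L\tau,\sigma M\tau^{3/2})$. Step 1 therefore applies, and gives
$$\mathcal E(\tau)^2\le C\sigma^2\tau K/\eta+C\eta\sup_{s\le\tau}\mathcal E(s)^2.$$
The same inequality holds at all earlier times, and its right side increases with $\tau$. So the left side can be replaced by $\sup_{s\le\tau}\mathcal E(s)^2$, which is finite. Taking $\eta$ to be a small absolute constant yields
$$\mathcal E(\tau)\le C\sigma\sqrt{\tau K}.\tag{23}$$

*Step 3: all times.* Let $n=\max(1,\lceil\omega t\rceil)$ and $\tau=t/n$. By uniqueness in (6), the flow restarted at time $j\tau$ is the pushforward map of $\rho_{j\tau}$. The constant in (23) does not depend on the reference measure, and the entropy remains $K$ by (9). Hence
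$$W_2(\tilde\nu_{j\tau},\tilde\nu_{(j-1)\tau}P_\tau)\le C\sigma\sqrt{\tau K},\qquad1\le j\le n.$$
Apply the triangle inequality along the measures $\tilde\nu_{j\tau}P_{t-j\tau}$. By (4) and $|\kappa|\tau\le1$,
$$\mathcal E(t)\le C\sigma\sqrt{\tau K}\sum_{j=0}^{n-1}e^{-\kappa j\tau}\le C\sigma\sqrt{K/\tau}\int_0^te^{-\kappa s}ds.$$
Since $1/\tau\le1/t+\omega$, this is (22). The remaining assertions follow from Theorem 5 and $|\kappa|\le L\le\omega$. ∎

As a consequence, one deterministic trajectory predicts the expected outcome of the noisy game from its own starting point.

**Corollary 10.** *For every $1$-Lipschitz function $f$ and all $r,t>0$,*
$$\lambda\big\{z:|f(T_tz)-\mathbb E_zf(X_t)|\ge r\big\}\le2e^{-r^2/\mathcal C(t)}.$$

*Proof.* Let $E=\{f\circ T_t-P_tf\ge r\}$, and suppose $\lambda(E)>0$. For $\nu=\lambda(\cdot|E)$ we have
$$r\le\int f\,d(\tilde\nu_t-\nu_t)\le\mathcal E(t)\le\sqrt{\mathcal C(t)\log(1/\lambda(E))}.$$
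Repeat the argument for $-f$. ∎

**Remark 2.** Let $T_{\theta(t)}$ be a parameterized approximation of $T_t$, and suppose $d\nu/d\lambda\le N$. The triangle inequality gives
$$W_2(T_{\theta(t)\sharp}\nu,\nu_t)\le\sqrt N\,\|T_{\theta(t)}-T_t\|_{L^2(\lambda)}+\sqrt{\mathcal C(t)\log N}.$$
The norm in the first term is the trajectory error considered in [1]. The second term accounts for reuse, whose error remains when the network is exact.

## 5 Examples

### 5.1 Linear Cournot Game

Let $\Pi_i=(a-b\sum_jx_j)x_i-c_ix_i$, with $b>0$ and $d\ge2$ firms. Then $A=-b(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$ is symmetric and $\kappa=b$. Theorem 6 gives
$$\mathcal C(t)=\sigma^2(1-e^{-2bt})/b,$$
whatever the number of firms.

### 5.2 Non-potential Cournot Game on a Network

Let $\pi_{ij}\ge0$ be weights with zero diagonal and with row and column sums at most $1$. For a smooth function $\psi$ with bounded first and second derivatives, let
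$$\Pi_i=-x_i^2+x_i\,\psi\Big(\sum_j\pi_{ij}x_j\Big).$$
Assumption 1 holds with $L=2+\|\psi'\|_\infty$, $M=\|\psi''\|_\infty$ and $\kappa=2-\|\psi'\|_\infty$. None of these depends on $d$ or on the network. By Theorem 9, for $\sigma\le1$ and on a fixed time interval, the reuse error is
$$O\big(\sigma\,(\log ed)^{1/6}\sqrt{H(\nu|\lambda)}\big).$$
The bound is uniform in time if $\|\psi'\|_\infty<2$.

The duopoly simulated in [1] corresponds to $d=2$, $\pi_{12}=\pi_{21}=1$ and $\psi(y)=4y(1-y)$. Here $\psi'$ is unbounded, so the theorem applies only after $\psi$ is modified outside a bounded interval. The Gaussian test distribution of [1] must also be restricted to the unit square, so that its entropy relative to the uniform distribution is finite.

## 6 Discussion

We have shown that a pushforward map computed for one initial distribution simulates another with an error of order $\sigma\sqrt{H(\nu|\lambda)}$. The constant is independent of the geometry of $\lambda$, which may be multimodal or heavy-tailed. This justifies the reuse proposed in [1] when $\sigma^2H(\nu|\lambda)$ is small. The example of Section 4.1 shows that the error need not decay in time, even when the equilibrium is unique and globally stable.

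The exact constant has been found only for quadratic games with a normal matrix. In the nonlinear case, $\log d$ enters through the size of the cube in Step 3 of Proposition 7, and we do not know whether it is necessary. Drifts that are not globally Lipschitz, and constrained strategy sets, are not covered.
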